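\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\delths}{{\Delta\theta^*}}

\begin{document}
\title{A Short Proof of the Periodicity Theorem for Impulsive Propeller Motion of a Devil-Stick}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete zero dynamics (DZD) of a devil-stick kept in propeller motion by impulsive forces is revisited. For a constraint offset of $\pm\pi/2$, Khandelwal and Mukherjee showed that a solution has period $N$ if the stick turns by $2\pi/N$ between impulses, its initial orientation is a multiple of $\pi/N$, and its angular velocity stays above an explicit threshold. Their proof requires four separate inductions. These are replaced here by one comparison: a strict inequality between the angular velocities of two mirror-image flights would imply the opposite inequality. For the same offset and threshold, the argument gives period $q$ when the rotation angle is $(p/q)2\pi$, with $p$ and $q$ coprime, and the initial orientation is a multiple of $\pi/q$. This case had been studied only numerically for $p>1$.
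\end{abstract}

\section*{Nomenclature}
\noindent
\begin{tabularx}{\columnwidth}{lX}
$g$ & gravitational acceleration, (m/s$^2$)\\
$P$ & constant parameter of the DZD, (1/s$^2$)\\
$R$ & radius of the constraint circle, (m)\\
$\delths$ & angle turned between consecutive impulses, (rad)\\
$\theta_k$ & orientation of the stick at the $k$-th impulse, (rad)\\
$\phi$ & angular offset in the constraint, (rad)\\
$\omega_k$ & angular velocity just before the $k$-th impulse, (rad/s)\\
$\equiv$ & equality of angles modulo $2\pi$
\end{tabularx}

\section{Introduction} \label{sec1}

In \emph{propeller motion}, a devil-stick turns end over end in a vertical plane while the juggler keeps it aloft. When the stick is only struck from time to time, its angular velocity changes in jumps, and one must determine whether the jumps cancel over a cycle. This paper gives a short proof of the theorem of Khandelwal and Mukherjee \cite[Theorem 1]{dvhc} that provides conditions under which they do.

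Juggling of a devil-stick between two symmetric configurations was studied in \cite{kant}. Propeller motion under a continuous normal force was designed in \cite{normal} by means of virtual holonomic constraints \cite{maggiore}. Discrete virtual holonomic constraints (DVHCs) were introduced in \cite{dvhc} for propeller motion under impulses, and were later applied to planar juggling \cite{planar}. A DVHC reduces the motion to a recurrence in the orientation and angular velocity, called the discrete zero dynamics (DZD). The periodic solutions of the DZD are the orbits that the controller in \cite{dvhc} is designed to stabilize.

The periodicity theorem first appeared in \cite[Theorem 3.4]{map}, and the argument shared by \cite{map} and \cite{dvhc} is the only earlier proof known to us. For $\delths=2\pi/N$, it locates the steps nearest to $\theta=\pi$, derives an equality between two angular velocities there, and works outward by adding pairs of equations with opposite values of $\sin\theta_k$. The starting equality depends on the parity of $N$ and on whether $\theta_1=0$ or $\theta_1=\delths/2$. This leads to four inductions, followed by a reduction of the other initial orientations to these two. For other rational rotation angles, periodicity is described as unknown in \cite[Section 5.2]{map} and is supported by simulation in \cite{dvhc}.

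We retain from \cite{map,dvhc} the pairing of steps with opposite sines; the equalities derived there are instances of our Lemma \ref{lem:mirror}. Deducing periodicity from two reflections is a classical idea for reversible systems \cite{devaney,lamb}, and a related tool for periodic differential equations is the reflecting function of Mironenko \cite{mironenko}. The simplification here is to propagate an \emph{inequality} through the center of symmetry, so that the center never has to be located or examined. This adapts the familiar argument that an increasing involution of an interval is the identity.

For $\phi=\pm\pi/2$, and for solutions whose angular velocity stays above the threshold $\sqrt{|P|}$ used in \cite{dvhc}, this paper contributes:
\begin{itemize}
    \item A self-contained proof of \cite[Theorem 1]{dvhc} with no case distinction on the parity of $N$ or on the initial orientation.
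    \item An extension, by the same proof, to $\delths=(p/q)2\pi$ with $p$ and $q$ coprime and $\theta_1$ a multiple of $\pi/q$.
\end{itemize}

Section \ref{sec2} recalls the DZD. Section \ref{sec3} proves the theorem and then shows that its velocity assumption can be met. Section \ref{sec4} concludes the paper.

\section{System Dynamics} \label{sec2}

\subsection{System Description}

In the model of \cite{dvhc}, the stick rotates counterclockwise and receives a normal impulse each time it has turned by a fixed angle $\delths\in(0,\pi)$. It is in free flight otherwise. The DVHC requires the center-of-mass to be at
\begin{equation*}
    \big(R\cos(\theta_k-\phi),\ R\sin(\theta_k-\phi)\big)
\end{equation*}
at the $k$-th impulse. As in the original theorem, we take $\phi=\pm\pi/2$ throughout.

\subsection{Discrete Zero Dynamics}

The DZD associated with this constraint is \cite[(60)]{dvhc}
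\begin{subequations} \label{eq:dzd}
\begin{align}
    \theta_{k+1} &= \theta_k+\delths \label{eq:theta}\\
    \omega_{k+1}-\omega_k &= P\sin\theta_k\left[\frac{1}{\omega_k}+\frac{1}{\omega_{k+1}}\right] \label{eq:omega}
\end{align}
\end{subequations}
where $P=\mp g\delths^2/(2R\sin\delths)$ for $\phi=\pm\pi/2$. The theorem concerns this recurrence alone, and $P$ may be any real constant in what follows.

A \emph{solution} is any sequence $(\theta_k,\omega_k)$, $k=1,2,\dots$, with $\omega_k>0$ that satisfies \eqref{eq:dzd}. No rule for selecting a root of the implicit equation \eqref{eq:omega} is imposed. A solution has \emph{period} $q$ if $\theta_{k+q}\equiv\theta_k$ and $\omega_{k+q}=\omega_k$ for all $k\geq1$. We work under the following condition, which is implied by the hypothesis $(\min_k\omega_k)^2>|P|$ of \cite[Assumption 1]{dvhc}.

\begin{assumption} \label{asm}
The solution satisfies $\omega_k>\sqrt{|P|}$ for all $k$.
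\end{assumption}

\section{Analysis of the DZD} \label{sec3}

\subsection{Mirror Symmetry} \label{sec31}

Collecting the terms in $\omega_{k+1}$ on the left of \eqref{eq:omega} gives
\begin{equation} \label{eq:F}
    F(-\theta_k,\omega_{k+1})=F(\theta_k,\omega_k)
\end{equation}
where
\begin{equation*}
    F(\theta,\omega)\triangleq\omega+\frac{P\sin\theta}{\omega}
\end{equation*}
For every $\theta$, the function $F$ is strictly increasing in $\omega$ on $\omega>\sqrt{|P|}$, since $\partial F/\partial\omega=1-P\sin\theta/\omega^2>0$ there.

\begin{lemma} \label{lem:mirror}
For a solution of \eqref{eq:dzd} satisfying Assumption \ref{asm}, $\omega_i=\omega_j$ whenever $\theta_i+\theta_j\equiv\delths$.
\end{lemma}

\begin{proof}
We may take $i<j$. Let $(a,b)$ run through the pairs $(i,j)$, $(i+1,j-1)$, \dots, $(j-1,i+1)$. By \eqref{eq:theta}, each pair has $\theta_a+\theta_b\equiv\delths$, that is, $\theta_{b-1}\equiv-\theta_a$. If $\omega_a<\omega_b$, then \eqref{eq:F} at $k=a$ and at $k=b-1$ gives
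\begin{equation*}
    F(-\theta_a,\omega_{a+1})=F(\theta_a,\omega_a)<F(\theta_a,\omega_b)=F(-\theta_a,\omega_{b-1})
\end{equation*}
and hence $\omega_{a+1}<\omega_{b-1}$. Passing along the list, $\omega_i<\omega_j$ implies $\omega_j<\omega_i$, which is impossible. The same argument with the inequalities between velocities reversed excludes $\omega_i>\omega_j$.
\end{proof}

\subsection{Periodicity} \label{sec32}

\begin{theorem} \label{thm}
Let $\delths=(p/q)2\pi$, where $p$ and $q$ are coprime positive integers, and let $\theta_1$ be an integer multiple of $\pi/q$. Then every solution of \eqref{eq:dzd} satisfying Assumption \ref{asm} has period $q$.
\end{theorem}

\begin{proof}
Fix $k\geq1$. Since $2\theta_1$ is a multiple of $2\pi/q$ and $\gcd(p,q)=1$, the sums
\begin{equation*}
    \theta_k+\theta_j=2\theta_1+(k+j-2)\delths,\quad j=1,\dots,q
\end{equation*}
run through all multiples of $2\pi/q$ modulo $2\pi$. Choose $j$ with $\theta_k+\theta_j\equiv\delths$. Because $\theta_{k+q}=\theta_k+2\pi p\equiv\theta_k$, Lemma \ref{lem:mirror} applies to both $(k,j)$ and $(k+q,j)$, and so $\omega_k=\omega_j=\omega_{k+q}$.
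\end{proof}

The original theorem is the case $p=1$.

\begin{corollary}[{\cite[Theorem 1]{dvhc}}] \label{cor:original}
Let $\delths=2\pi/N$ for an integer $N\geq3$. A solution of \eqref{eq:dzd} that satisfies Assumption \ref{asm}, and for which $\theta_k\equiv0$ or $\theta_k\equiv\delths/2$ for some $k$, has period $N$.
\end{corollary}

\begin{proof}
Here $\theta_1=\theta_k-(k-1)\delths$ is a multiple of $\pi/N$, so Theorem \ref{thm} applies with $p=1$ and $q=N$.
\end{proof}

\begin{remark}
The stick turns from $\theta_k-\delths$ to $\theta_k$ at the constant rate $\omega_k$. The condition $\theta_i+\theta_j\equiv\delths$ says that two such arcs are exchanged by the reflection $\theta\mapsto-\theta$. Under Assumption \ref{asm}, mirror-image flights therefore have equal angular velocities, whether or not $\delths/2\pi$ is rational.
\end{remark}

\subsection{Existence of Solutions} \label{sec33}

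The following result is not needed for the proofs above. It shows that the hypotheses of Theorem \ref{thm} can be met.

\begin{corollary} \label{cor:exist}
Let $\delths$ and $\theta_1$ be as in Theorem \ref{thm}. For every sufficiently large $\omega_1$, there is a solution of \eqref{eq:dzd} from $(\theta_1,\omega_1)$ that satisfies Assumption \ref{asm} and has period $q$.
\end{corollary}

\begin{proof}
One root of \eqref{eq:F} is
\begin{equation*}
    \omega_{k+1}=\frac12\left[F(\theta_k,\omega_k)+\sqrt{F(\theta_k,\omega_k)^2+4P\sin\theta_k}\,\right]
\end{equation*}
which is real for large $\omega_k$ and tends to infinity with $\omega_k$. For large $\omega_1$, it thus yields terms $\omega_1,\dots,\omega_{q+1}$ that all exceed $\sqrt{|P|}$. The proof of Lemma \ref{lem:mirror} uses only the indices between $i$ and $j$, so the proof of Theorem \ref{thm} with $k=1$ uses only these terms. Hence $\omega_{q+1}=\omega_1$, and repeating the block $\omega_1,\dots,\omega_q$ gives the required solution.
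\end{proof}

\begin{remark}
On the basis of simulations, it is stated in \cite[Appendix A-C]{dvhc} that a periodic solution with $\delths=(p/q)2\pi$ must visit $0$ or $\delths/2$ modulo $2\pi$. This needs to be amended when $p/q$ is in lowest terms and $p$ is even. Both angles are then even multiples of $\pi/q$, whereas $\theta_1=\pi/q$ makes every $\theta_k$ an odd multiple of $\pi/q$. Corollary \ref{cor:exist} therefore provides periodic solutions that visit neither angle, for example with $\delths=4\pi/5$ and $\theta_1=\pi/5$.
\end{remark}

\section{Conclusion} \label{sec4}

For $\phi=\pm\pi/2$ and angular velocities above $\sqrt{|P|}$, a step of the DZD preserves the order of velocities and is undone by the step at the opposite orientation. These two facts force mirror-image flights to have the same angular velocity. When $\delths=(p/q)2\pi$ in lowest terms and $\theta_1$ is a multiple of $\pi/q$, flights $k$ and $k+q$ have a common mirror image, and periodicity follows. This proves the theorem of Khandelwal and Mukherjee in full, together with its extension to rational rotation angles. The drift that they observe for other initial orientations, and their question of an exact invariant, are not addressed here.

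\begin{thebibliography}{9}

\bibitem{dvhc}
A.~Khandelwal and R.~Mukherjee, ``Discrete VHCs for propeller motion of a devil-stick using purely impulsive inputs,'' arXiv:2508.15040, 2025.

\bibitem{kant}
N.~Kant and R.~Mukherjee, ``Non-prehensile manipulation of a devil-stick: Planar symmetric juggling using impulsive forces,'' \emph{Nonlinear Dynamics}, vol.~103, no.~3, pp.~2409--2420, 2021.

\bibitem{normal}
A.~Khandelwal and R.~Mukherjee, ``Propeller motion of a devil-stick using normal forcing,'' arXiv:2501.17789, 2025.

\bibitem{maggiore}
M.~Maggiore and L.~Consolini, ``Virtual holonomic constraints for Euler-Lagrange systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~4, pp.~1001--1008, 2013.

\bibitem{planar}
A.~Khandelwal and R.~Mukherjee, ``Planar juggling of a devil-stick using discrete VHCs,'' arXiv:2509.08085, 2025.

\bibitem{map}
A.~Khandelwal and R.~Mukherjee, ``A two-dimensional map of arbitrary period,'' arXiv:2412.15002, 2024.

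\bibitem{devaney}
R.~L.~Devaney, ``Reversible diffeomorphisms and flows,'' \emph{Transactions of the American Mathematical Society}, vol.~218, pp.~89--113, 1976.

\bibitem{lamb}
J.~S.~W.~Lamb and J.~A.~G.~Roberts, ``Time-reversal symmetry in dynamical systems: A survey,'' \emph{Physica D}, vol.~112, pp.~1--39, 1998.

\bibitem{mironenko}
V.~I.~Mironenko, ``Reflecting function and classification of periodic differential systems,'' \emph{Differentsial'nye Uravneniya}, vol.~20, no.~9, pp.~1635--1638, 1984.

\end{thebibliography}

\end{document}
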